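\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathbb K}
\newcommand{\LL}{\mathcal L}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{sp}

\title{Average Cost Dynamic Programming under Total Variation Ambiguity on Borel Spaces: A Necessary and Sufficient Condition for Well-Posedness}
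\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimax average cost Markov Control Model on Borel spaces, when the transition law lies in a total variation ball whose radius may depend on the state and the control, and may vanish. We call the dynamic programming equation well posed if every bounded Borel cost gives a bounded solution with constant gain, which is unique up to an additive constant and Lipschitz in the cost in the span semi-norm.

First, without continuity or compactness assumptions, we prove that the equation is well posed if and only if a time $\tau$, determined by the nominal law and the radius, is finite. The best Lipschitz constant lies between $(\tau-1)/8$ and $18\tau$. Every constant radius $R\in(0,2]$ gives $\tau<\infty$, whatever the nominal law.

Second, for $\tau<\infty$, compact control sets and data continuous in the control, we obtain optimal stationary policies. If the radius is also bounded away from zero, policy iteration converges geometrically.

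Finally, we show that among symmetric $\phi$-divergences only the multiples of total variation guarantee a bounded constant-gain solution for every countable model with bounded cost and every positive radius.
\end{abstract}

\section{Introduction}
The dynamic programming equation of the average cost Markov Control Model (MCM) is usually solved under recurrence conditions on the controlled process \cite{FHT,CC,HL}. Tzortzis, Charalambous and Charalambous \cite{TCC} considered the minimax problem in which the transition law is only known to lie within total variation distance $R$ of a nominal law.\footnote{Statement numbers in \cite{TCC}, and our comments on them, refer to the arXiv version of December 2015.} Their existence result \cite[Theorem~3.8]{TCC} concerns finite spaces, and a range $R\in[0,R_{\max}]$ on which the maximizing matrix of every stationary policy is irreducible. For Borel spaces they derive optimality from a canonical triplet, but do not show that one exists.

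The finite case has since advanced considerably. Wang et al.\ \cite{WVAPZ} treat ambiguity sets all of whose kernels are unichain, and Yang, Chen and Chi \cite{YCC} work under this hypothesis with total variation radii that depend on the state and the control. Grand-Cl\'ement, Petrik and Vieille \cite{GPV} obtain optimal stationary policies without chain conditions. Wang and Si \cite{WS} solve the constant-gain equation under one-sided communication, which covers total variation balls of positive radius, and Wang and Atia \cite{WA} characterize solvability of the multichain equations. For monotone maps on $\mathbb R^d$, Akian, Gaubert and Hochart \cite{AGH} give exact criteria for solvability under all state-dependent perturbations of the cost, and for uniqueness. These results are finite-dimensional. On Borel spaces, the minimax and risk-averse theories of \cite{GHH,JN,SSO} assume ergodicity or Doeblin-type conditions.

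In this paper, we replace irreducibility by a condition which is necessary and sufficient for well-posedness, on arbitrary Borel spaces and for arbitrary Borel radius functions. We also determine the sensitivity of the solution to the cost, up to absolute constants. The communication arguments of the finite theory are not enough for this purpose. Indeed, they apply equally to Hellinger balls, for which we show that existence fails on a countable space.

Section~\ref{s:main} formulates the problem and describes the results. Section~\ref{s:max} treats the maximization over the ball. Section~\ref{s:borel} contains the main theorem, its consequences for optimal policies and algorithms, and its limitations. Section~\ref{s:finite} specializes to finite spaces, and Section~\ref{s:ex} gives examples.

\subsection{Discussion of the Main Results}\label{s:main}

\subsubsection{The MCM with Total Variation Distance Ambiguity}
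The model consists of the following.
\begin{enumerate}
\item[a)] State and Control Spaces. Non-empty Borel subsets $\X$ and $\U$ of Polish spaces.
\item[b)] Feasible Controls. A Borel set $\K=\{(x,u):x\in\X,\ u\in\U(x)\}$ which contains the graph of a Borel map from $\X$ to $\U$.
\item[c)] Nominal Law. A Borel stochastic kernel $Q^o(dz|x,u)$ on $\X$ given $\K$.
\item[d)] Ambiguity. A Borel function $R:\K\to[0,2]$, which defines the balls of probability measures
\[
\mathbf B(x,u)=\{\nu:\|\nu-Q^o(\cdot|x,u)\|_{TV}\le R(x,u)\}.
\]
As in \cite{TCC}, mutually singular probability measures are at distance $2$. We write $\delta=R/2$.
\end{enumerate}
A \emph{cost} is a bounded Borel function $f:\K\to\mathbb R$. We write $\nu(V)=\int V\,d\nu$, $\Delta_z$ for the unit mass at $z$, and $\osc(V)=\sup V-\inf V$ for the span, or oscillator, semi-norm.

Let $G$ be the set of deterministic, history-dependent, universally measurable policies, and $G_{SM}$ the stationary Markov ones. For $g\in G_{SM}$, a subscript $g$ denotes the substitution $u=g(x)$. Let $\QQ$ be the set of universally measurable kernels with $Q(\cdot|x,u)\in\mathbf B(x,u)$ on $\K$. For a bounded universally measurable terminal cost $h$, put
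\begin{gather*}
J_n(g,Q,x,h)=\E_x^{g,Q}\Big\{\sum_{k=0}^{n-1}f(x_k,u_k)+h(x_n)\Big\},\\
J_n(g,x,h)=\sup_{Q\in\QQ}J_n(g,Q,x,h),\qquad J_n^*(x,h)=\inf_{g\in G}J_n(g,x,h).
\end{gather*}
The minimax problem is
\[
J^*(x)=\inf_{g\in G}J(g,x),\qquad J(g,x)=\limsup_{n\to\infty}\frac1nJ_n(g,x,0).
\]
Define
\[
\Sigma V(x,u)=\sup_{\nu\in\mathbf B(x,u)}\nu(V),\qquad
TV(x)=\inf_{u\in\U(x)}\{f(x,u)+\Sigma V(x,u)\}.
\]
The dynamic programming equation is
\begin{equation}\label{e:dp}
J+V(x)=TV(x),\qquad x\in\X.
\end{equation}
A \emph{solution} is a pair $(J,V)\in\mathbb R\times\LL$, where $\LL$ is the set of bounded lower semianalytic functions on $\X$. This is the usual class when no continuity is assumed \cite{BS}. It contains the bounded Borel functions, and all bounded functions if $\X$ is countable.

\subsubsection{Well-Posedness of the Dynamic Programming Equation}
\begin{definition}
Let $L\ge0$ be the least constant such that
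\[
\osc(V-V')\le L\osc(f-f')
\]
whenever $(J,V)$ and $(J',V')$ solve \eqref{e:dp} for costs $f$ and $f'$, and let $L=\infty$ if there is no such constant. Equation \eqref{e:dp} is \emph{well posed} if it has a solution for every cost and $L<\infty$.
\end{definition}

Taking $f=f'$ shows that well-posedness includes uniqueness of $J$, and of $V$ up to a constant. Our condition involves two quantities. For $g\in G_{SM}$ and $Q\in\QQ$, let $\pi_n^{g,Q}(\cdot|x)=\frac1n\sum_{k<n}Q_g^k(\cdot|x)$, and define
\begin{align*}
e_n(g,y)&=\E_y^{g,Q^o}\min\Big\{1,\sum_{k=0}^{n-1}R(x_k,u_k)\Big\},\\
\omega_n(g,y)&=\inf_{x\in\X,\ Q\in\QQ}\Big\{1-\tfrac12\big\|\pi_n^{g,Q^o}(\cdot|y)-\pi_n^{g,Q}(\cdot|x)\big\|_{TV}\Big\}.
\end{align*}
The \emph{exposure} $e_n$ measures how much ambiguity the nominal process meets. The \emph{overlap} $\omega_n$ measures how much of its occupation law it shares with every admissible process under the same policy.

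\begin{definition}
The \emph{exposure--mixing time} $\tau$ is the least $n\ge1$ such that
\begin{equation}\label{e:cond}
e_n(g,y)+\omega_n(g,y)\ge\tfrac12\qquad\text{for all }g\in G_{SM},\ y\in\X,
\end{equation}
and $\tau=\infty$ if there is no such $n$.
\end{definition}

\textbf{Borel Spaces.} The main result, Theorem~\ref{t:main}, states that \eqref{e:dp} is well posed if and only if $\tau<\infty$, and that
\begin{equation}\label{e:two}
\frac{\tau-1}{8}\le L\le18\,\tau .
\end{equation}
A constant radius $R>0$ gives $\tau\le\lceil1/(2R)\rceil$ through the exposure term alone. For positive radii, therefore, finiteness of the spaces, irreducibility and the bound $R_{\max}$ can all be removed from the existence theorem of \cite{TCC}. For a fixed Borel policy, solvability for every cost already implies well-posedness (Theorem~\ref{t:fixed}).

\textbf{Finite Alphabet Spaces.} Here $\tau<\infty$ is equivalent to unique solvability for every cost, and to a condition on pairs of sets of states (Theorem~\ref{t:finite}).

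We also obtain the following.
\begin{enumerate}
\item If $\tau<\infty$, nearly optimal stationary policies and a geometrically convergent value iteration. Under the compactness and continuity of Assumption~\ref{a:cont}, a canonical triplet exists (Theorem~\ref{t:opt} and Proposition~\ref{p:vi}).
\item If $\inf R>0$ and Assumption~\ref{a:cont} holds, geometric convergence of policy iteration on Borel spaces (Theorem~\ref{t:pi}).
\item A countable model on which the equation has no bounded solution, at small radii, for any symmetric $\phi$-divergence other than a multiple of total variation (Theorem~\ref{t:phi}).
\end{enumerate}

\section{Maximization over the Total Variation Ball}\label{s:max}
We use the following facts from \cite[Lemma~7.30 and Propositions~7.44--7.50]{BS}. Lower semianalytic functions are universally measurable. Bounded ones remain lower semianalytic under sums, non-negative multiples, countable infima and suprema, pointwise limits, and integration against Borel kernels. If $\psi$ is bounded and lower semianalytic on $\K$, then $x\mapsto\inf_{u\in\U(x)}\psi(x,u)$ belongs to $\LL$, and for each $\eta>0$ some $g\in G_{SM}$ attains this infimum within $\eta$ at every $x$. Universal measurability is preserved by composition and by integration against universally measurable kernels, and such kernels define path measures.

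We also recall that, for probability measures $\mu$ and $\nu$, the largest common minorant $\mu\wedge\nu$ satisfies
\begin{equation}\label{e:hahn}
(\mu\wedge\nu)(\X)=1-\tfrac12\|\mu-\nu\|_{TV}=\min_{A\text{ Borel}}\{\mu(A)+\nu(A^c)\}.
\end{equation}

\subsection{The Maximizing Measure for One Stage}
The next formula is known. It is the water-filling solution of \cite{CTLC}, in the conditional value-at-risk form of \cite{JG,Sh}. We include a proof because we need a measurable maximizer.

\begin{lemma}\label{l:one}
Let $V$ be bounded and universally measurable. For $(x,u)\in\K$, write $\mu=Q^o(\cdot|x,u)$ and $\delta=\delta(x,u)$. Then
\begin{align}
\Sigma V(x,u)&=\delta\sup V+\max\{\lambda(V):0\le\lambda\le\mu,\ \lambda(\X)=1-\delta\}\label{e:trim}\\
&=\delta\sup V+\min_{c\in\mathbb R}\big\{(1-\delta)c+\mu\big((V-c)^+\big)\big\}.\label{e:cvar}
\end{align}
The minimum is attained in $[\inf V,\sup V]$, and the maximum by a universally measurable substochastic kernel $\Lambda_V(\cdot|x,u)$. If $V$ is lower semianalytic, or Borel, then so is $\Sigma V$. In particular, $T$ maps $\LL$ into $\LL$.
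\end{lemma}

\begin{proof}
The ball consists of the measures $\lambda+\delta\xi$, with $\lambda$ as in \eqref{e:trim} and $\xi$ a probability measure. Indeed, such a measure is within $2\delta$ of $\mu$. Conversely, if $\nu$ is in the ball, then by \eqref{e:hahn} we may take for $\lambda$ a multiple of $\mu\wedge\nu$. Maximizing over $\xi$ gives the term $\delta\sup V$.

For every feasible $\lambda$ and every $c$,
\[
\lambda(V)=(1-\delta)c+\lambda(V-c)\le(1-\delta)c+\mu((V-c)^+).
\]
Take $c=\inf\{r\ge\inf V:\mu(V>r)\le1-\delta\}$, so that $\mu(V>c)\le1-\delta\le\mu(V\ge c)$. Equality then holds for
\[
\Lambda_V=(\one_{\{V>c\}}+\theta\one_{\{V=c\}})\mu,\qquad
\theta=\frac{1-\delta-\mu(V>c)}{\mu(V=c)},
\]
with $\theta=0$ if the denominator vanishes. For $r\ge\inf V$, we have $c\le r$ if and only if $\mu(V>r)\le1-\delta$. Hence $c$, $\theta$ and $\Lambda_V$ are universally measurable in $(x,u)$. Finally, the expression in braces in \eqref{e:cvar} is $1$-Lipschitz in $c$. The minimum is thus an infimum over rational $c$, which gives the last assertions.
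\end{proof}

The operators $T$ and $\Sigma_g$ are monotone and commute with the addition of constants. They are therefore non-expansive in the supremum norm and in the span.

\begin{remark}\label{r:osc}
By \eqref{e:trim}, $\Sigma V(x,u)\le\mu(V)+\frac R2\osc(V)$, with equality exactly when $\mu(V=\inf V)\ge R/2$. In \cite{TCC} the dynamic programming equation is written both with the maximizing measure and with this upper bound. The two forms are not equivalent in general (Section~\ref{s:frozen}). Equation \eqref{e:dp} is the first form.
\end{remark}

\subsection{Maximization over Several Stages}
Fix a Borel $g\in G_{SM}$ and a bounded Borel function $\ell$ on $\X$, and let
\begin{equation}\label{e:v}
v_0=0,\qquad v_{k+1}=\ell+\Sigma_gv_k .
\end{equation}
The exposure bounds what the maximizer can gain over the nominal law.

\begin{lemma}\label{l:comp}
For all $n\ge1$, $x\in\X$ and $Q\in\QQ$,
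\[
\pi_n^{g,Q}(\ell|x)\le\frac{v_n(x)}n\le\pi_n^{g,Q^o}(\ell|x)+\tfrac32e_n(g,x)\osc(\ell).
\]
\end{lemma}

\begin{proof}
The first inequality follows by induction from $\Sigma_gv\ge Q_gv$. The second is clear for constant $\ell$. Otherwise, by translation and scaling, assume $\inf\ell=0$ and $\sup\ell=1$.

Let $\PP$ and $\E$ refer to the nominal process under $g$ from $x$, and write $R_k=R_g(x_k)$. Define measures $\lambda_k$ on paths $(x_0,\dots,x_k)$ by $\lambda_0=\Delta_x$ and
\[
\lambda_{k+1}=\lambda_k\otimes\Lambda_{v_{n-k-1}}(dx_{k+1}|x_k,g(x_k)),\qquad 0\le k<n.
\]
Each $\lambda_k$ is bounded above by the nominal law of $(x_0,\dots,x_k)$. The total masses satisfy $|\lambda_k|-|\lambda_{k+1}|=\frac12\int R_k\,d\lambda_k$. Since $\sup v_j\le n$ for $j\le n$, formula \eqref{e:trim} gives
\[
\int v_{n-k}(x_k)\,d\lambda_k\le\E\,\ell(x_k)+n(|\lambda_k|-|\lambda_{k+1}|)+\int v_{n-k-1}(x_{k+1})\,d\lambda_{k+1}.
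\]
Summing over $k$, we get $v_n(x)/n\le\pi_n^{g,Q^o}(\ell|x)+1-|\lambda_n|$.

Let $B_k=\{R_0+\dots+R_k\le1\}$, and let $B_{-1}$ be the sure event. Then
\[
\lambda_{k+1}(B_k)=\int_{B_k}(1-\tfrac12R_k)\,d\lambda_k
\ge\lambda_k(B_{k-1})-\PP(B_{k-1}\setminus B_k)-\tfrac12\E(R_k\one_{B_k}).
\]
Summing again, $1-|\lambda_n|\le\PP(B_{n-1}^c)+\frac12\E\sum_{k<n}R_k\one_{B_k}$. Both $\one_{B_{n-1}^c}$ and $\sum_{k<n}R_k\one_{B_k}$ are at most $\min\{1,\sum_{k<n}R_k\}$, so $1-|\lambda_n|\le\frac32e_n(g,x)$.
\end{proof}

\begin{lemma}\label{l:fail}
If \eqref{e:cond} fails at $n$, there are a Borel $g\in G_{SM}$ and a Borel set $A$ such that the sequence \eqref{e:v} with $\ell=\one_A$ satisfies $\osc(v_n)>n/4$.
\end{lemma}

\begin{proof}
By \eqref{e:hahn}, there are $g,Q,x,y$ and a Borel set $A$ with
\[
e_n(g,y)+\pi_n^{g,Q^o}(A|y)+\pi_n^{g,Q}(A^c|x)<\tfrac12 .
\]
The map $g$ agrees with a Borel map outside a Borel set which is null for both occupation laws. On that set, replace $g$ by a feasible Borel selector. The first $n$ states and controls of the two processes keep their laws, so we may assume that $g$ is Borel. Lemma~\ref{l:comp} now gives
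\[
\frac{v_n(x)-v_n(y)}n\ge1-\pi_n^{g,Q}(A^c|x)-\pi_n^{g,Q^o}(A|y)-\tfrac32e_n(g,y)>\tfrac14 .\qedhere
\]
\end{proof}

\section{Minimax Stochastic Control for Borel Spaces}\label{s:borel}

\subsection{Existence, Uniqueness and Stability}
The central estimate bounds the difference of two functions by the difference of their residuals in \eqref{e:dp}. It rests on the following feature of \eqref{e:trim}. When two functions have the same supremum, the relocated mass contributes equally to both, and the remaining mass moves according to a part of the nominal law.

\begin{lemma}\label{l:key}
If $\tau<\infty$, then for every cost and all $V,W\in\LL$,
\[
\osc(V-W)\le18\,\tau\osc\big((TV-V)-(TW-W)\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: normalization.} Adding constants, assume $\sup V=\sup W=0$. Put $D=V-W$, $M=\sup D$, $m=\inf D$ and $s=M-m$. Then $m\le0\le M$. We may assume $s>0$ and, exchanging $V$ and $W$ if necessary, $M\ge s/2$.

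Let $E=TV-TW-D$ and $\epsilon=\osc(E)$. From $m\le TV-TW\le M$ we get $m-D\le E\le M-D$. Hence $\inf E\le0\le\sup E$, and so $|E|\le\epsilon$.

\emph{Step 2: choice of a policy.} Fix $\eta>0$ and put $\gamma=4(\epsilon+2\eta)/s$. Let $g_V,g_W\in G_{SM}$ attain the infima in $TV$ and $TW$ within $\eta$. Define
\[
A=\{D>M-s/4\},\qquad g=g_W\text{ on }A,\qquad g=g_V\text{ on }A^c .
\]
For $z\in A$ and $\lambda=\Lambda_V(\cdot|z,g(z))$, formula \eqref{e:trim} and the normalization give
\[
TV(z)\le f_g(z)+\lambda(V),\qquad TW(z)\ge f_g(z)+\lambda(W)-\eta .
\]
On $A^c$ the same holds with $V$ and $W$ exchanged. Since $|E|\le\epsilon$, it follows that
\begin{align}
\Lambda_V(D|z,g(z))&\ge D(z)-\epsilon-\eta,\qquad z\in A,\label{e:top}\\
\Lambda_W(D|z,g(z))&\le D(z)+\epsilon+\eta,\qquad z\in A^c.\label{e:bot}
\end{align}
Choose $x,y$ with $D(x)\le m+\eta$ and $D(y)\ge M-\eta$, and let $n=\tau$.

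\emph{Step 3: the nominal process from $y$.} Let $a=\min\{1,4(M-D)/s\}$, so that $A=\{a<1\}$. The measure $Q^o-\Lambda_V$ is non-negative with mass $\delta$, and $a\le1$. For $z\in A$, \eqref{e:top} and $M\ge s/2$ therefore give
\begin{align*}
Q^o_g(a|z)&\le\frac4s\Big\{(1-\delta_g(z))M-\Lambda_V(D|z,g(z))\Big\}+\delta_g(z)\\
&\le a(z)+\gamma-\frac{4M}s\delta_g(z)+\delta_g(z)\ \le\ a(z)+\gamma-\delta_g(z).
\end{align*}
Let $\zeta$ be the first $k\ge0$ with $x_k\notin A$. We sum this inequality along the nominal process up to time $n\wedge\zeta$. Since $a\ge0$ and $a(x_\zeta)=1$, we obtain
\[
\PP_y^{g,Q^o}(\zeta\le n)+\tfrac12\E_y^{g,Q^o}\sum_{k<n\wedge\zeta}R_g(x_k)\le a(y)+n\gamma .
\]
Now $\pi_n^{g,Q^o}(A^c|y)$ is at most the probability on the left. The exposure $e_n(g,y)$ is at most that probability plus $\E_y^{g,Q^o}\sum_{k<n\wedge\zeta}R_g(x_k)$. Thus
\begin{equation}\label{e:top2}
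e_n(g,y)+\pi_n^{g,Q^o}(A^c|y)\le2a(y)+2n\gamma .
\end{equation}

\emph{Step 4: an admissible process from $x$.} Let $Q=\Lambda_W+\delta\Delta_x\in\QQ$. Since $D(x)\le\eta$, \eqref{e:bot} gives $Q_gD\le D+\epsilon+2\eta$ on $A^c$. The function $b=\min\{1,4(D-m)/(3s)\}$ equals $1$ on $A$ and $4(D-m)/(3s)$ on $A^c$. Hence $Q_gb\le b+\gamma/3$ on all of $\X$, and
\begin{equation}\label{e:bot2}
\pi_n^{g,Q}(A|x)\le\frac1n\sum_{k<n}\Big(b(x)+\frac{k\gamma}3\Big)\le b(x)+\frac{n\gamma}6 .
\end{equation}

\emph{Step 5: conclusion.} By \eqref{e:hahn}, $\omega_n(g,y)\le\pi_n^{g,Q^o}(A^c|y)+\pi_n^{g,Q}(A|x)$. Combining \eqref{e:cond}, \eqref{e:top2} and \eqref{e:bot2},
\[
\tfrac12\le2a(y)+b(x)+\tfrac{13}6n\gamma .
\]
Here $a(y),b(x)\le4\eta/s$. Letting $\eta\downarrow0$ yields $s\le\frac{52}3n\epsilon\le18\tau\epsilon$.
\end{proof}

An estimate of this kind makes the vanishing discount approximations a Cauchy family, so that no compactness is needed.

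\begin{lemma}\label{l:exist}
Let $\mathcal C$ be either $\LL$ or the space of bounded Borel functions. Let $F:\mathcal C\to\mathcal C$ be monotone and commute with the addition of constants. Suppose that, for some $C<\infty$,
\begin{equation}\label{e:stab}
\osc(V-W)\le C\osc\big((FV-V)-(FW-W)\big),\qquad V,W\in\mathcal C .
\end{equation}
Then there is $h\in\mathcal C$ such that $Fh-h$ is constant and $\osc(h)\le C\osc(F0)$.
\end{lemma}

\begin{proof}
For $\alpha>0$, the map $F/(1+\alpha)$ is a contraction of $\mathcal C$, which is complete in the supremum norm. Its fixed point satisfies $FV_\alpha-V_\alpha=\alpha V_\alpha$. Taking $W=0$ in \eqref{e:stab} gives $\osc(V_\alpha)\le C\alpha\osc(V_\alpha)+C\osc(F0)$, so
\begin{equation}\label{e:bdd}
\osc(V_\alpha)\le2C\osc(F0)\qquad\text{if }C\alpha\le\tfrac12 .
\end{equation}
By \eqref{e:stab} again,
\[
\osc(V_\alpha-V_{\alpha'})\le C\alpha\osc(V_\alpha)+C\alpha'\osc(V_{\alpha'})\longrightarrow0\qquad(\alpha,\alpha'\downarrow0).
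\]
For a fixed state $z$, the functions $V_\alpha-V_\alpha(z)$ thus converge uniformly to some $h\in\mathcal C$, and $\osc(Fh-h)=\lim\alpha\osc(V_\alpha)=0$. The bound on $\osc(h)$ is \eqref{e:stab} with $V=h$ and $W=0$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{t:main}
For every model satisfying a)--d), the following are equivalent.
\begin{enumerate}
\item[(a)] $\tau<\infty$.
\item[(b)] Equation \eqref{e:dp} is well posed.
\item[(c)] $L<\infty$.
\end{enumerate}
In this case $(\tau-1)/8\le L\le18\tau$. For every cost, the solution $(J,V)$ is then unique up to adding a constant to $V$, and $\osc(V)\le18\tau\osc(f)$.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Lemmas~\ref{l:key} and~\ref{l:exist} give a solution for every cost. Let $(J,V)$ and $(J',V')$ be solutions for $f$ and $f'$, with operators $T$ and $T'$. Then
\[
(TV-V)-(TV'-V')=J-J'-(TV'-T'V'),
\]
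and $TV'-T'V'$ takes values between $\inf(f-f')$ and $\sup(f-f')$. Lemma~\ref{l:key} gives $L\le18\tau$. The choice $f'=f$ gives uniqueness, and the choice $f'=0$, $V'=0$ gives the bound on $\osc(V)$.

(b)$\Rightarrow$(c). This holds by definition.

(c)$\Rightarrow$(a). Suppose that \eqref{e:cond} fails at $n$, and take $g$, $A$ and $v_n$ from Lemma~\ref{l:fail}. For bounded Borel functions $V$ and $W$, let $N=\osc(V)+\osc(W)$ and
\[
f_V(x,u)=V(x)-\Sigma_gV(x)+N\one_{\{u\ne g(x)\}},
\]
and define $f_W$ likewise, with the same $N$. All values of $\Sigma V$ lie in $[\inf V,\sup V]$. Hence $f_V(x,u)+\Sigma V(x,u)\ge V(x)$, with equality at $u=g(x)$. Thus $(0,V)$ solves \eqref{e:dp} for $f_V$, and $(0,W)$ solves it for $f_W$. By the definition of $L$,
\[
\osc(V-W)\le L\osc\big((\Sigma_gV-V)-(\Sigma_gW-W)\big).
\]
So $F=\one_A+\Sigma_g$ satisfies \eqref{e:stab} with $C=L$, and Lemma~\ref{l:exist} gives $h$ with $Fh-h$ constant and $\osc(h)\le L$. Since $v_n=F^n0$,
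\begin{equation}\label{e:vn}
n/4<\osc(v_n)\le\osc(F^n0-F^nh)+\osc(F^nh)\le2\osc(h).
\end{equation}
Therefore \eqref{e:cond} can fail only for $n<8L$, which proves $\tau\le8L+1$.
\end{proof}

Exposure alone gives a sufficient condition with no mixing requirement.

\begin{corollary}\label{c:exp}
If $c=\inf_{g,y}e_m(g,y)>0$ for some $m$, then $\tau\le m\lceil2/c\rceil$. If $R\ge R_0>0$ on $\K$, then $\tau\le\lceil1/(2R_0)\rceil$ for every nominal law. In both cases \eqref{e:dp} is well posed.
\end{corollary}

\begin{proof}
For $t\ge0$ we have $\frac12\min\{1,t\}\le1-\exp(-t)\le\min\{1,t\}$. By the first inequality and the Markov property,
\[
\E_y^{g,Q^o}\exp\Big(-\sum_{j<km}R_g(x_j)\Big)\le(1-c/2)^k .
\]
By the second, $e_{km}(g,y)\ge1-(1-c/2)^k$, which exceeds $\frac12$ for $k=\lceil2/c\rceil$. If $R\ge R_0$, then $e_n\ge\min\{1,nR_0\}$.
\end{proof}

For the evaluation of one policy, uniqueness and stability follow from existence. For a Borel $g\in G_{SM}$, let $\tau(g)$ be the exposure--mixing time of the model with $\U(x)=\{g(x)\}$.

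\begin{theorem}\label{t:fixed}
Let $g\in G_{SM}$ be Borel. The equation $J+V=\ell+\Sigma_gV$ has a solution for every bounded Borel $\ell$ if and only if $\tau(g)<\infty$.
\end{theorem}

\begin{proof}
Sufficiency is contained in Theorem~\ref{t:main}. Conversely, let $(J(\ell),V_\ell)$ be a solution for each $\ell$, and suppose that $\tau(g)=\infty$. By Corollary~\ref{c:exp}, applied to the model with the single policy $g$, there are states $y_n$ with $e_n(g,y_n)\le1/n$.

Since $V_\ell-\sup V_\ell\le0\le V_\ell-\inf V_\ell$, the sequence \eqref{e:v} satisfies $|v_n-nJ(\ell)|\le\osc(V_\ell)$. Lemma~\ref{l:comp} then gives $J(\ell)=\lim_n\pi_n^{g,Q^o}(\ell|y_n)$. Thus $J(\cdot)$ is a bounded linear functional on the Banach space of bounded Borel functions. Consider the bounded linear functionals
\[
\Phi_{n,Q,x}(\ell)=n\big(\pi_n^{g,Q}(\ell|x)-J(\ell)\big).
\]
Lemma~\ref{l:comp}, applied to $\ell$ and to $-\ell$, gives $-\osc(V_{-\ell})\le\Phi_{n,Q,x}(\ell)\le\osc(V_\ell)$. By the uniform boundedness principle, their norms have a common bound $C$. Consequently $\|\pi_n^{g,Q}(\cdot|x)-\pi_n^{g,Q^o}(\cdot|y)\|_{TV}\le2C/n$ for all $Q,x,y$. Hence $\omega_n(g,y)\ge1-C/n$, which contradicts $\tau(g)=\infty$.
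\end{proof}

\subsection{Optimal Policies and Canonical Triplets}
We call $(\rho,h,g)$ a \emph{canonical triplet} if $\rho$ and $h$ are bounded Borel functions, $g\in G_{SM}$, and
\[
J_n(g,x,h)=J_n^*(x,h)=n\rho(x)+h(x)\qquad\text{for all }n\text{ and }x.
\]
This is the notion of \cite{HL,TCC}, without the continuity of $\rho$ and $h$ required in \cite{TCC}. To attain the infimum in \eqref{e:dp} we use the following condition. For a constant radius it is implied by \cite[Assumption~1.4]{TCC}.

\begin{assumption}\label{a:cont}
For each $x$, the set $\U(x)$ is compact, $f(x,\cdot)$ is lower semicontinuous, $R(x,\cdot)$ is continuous, and $Q^o(B|x,\cdot)$ is continuous for every Borel set $B$.
\end{assumption}

\begin{theorem}\label{t:opt}
Let $\tau<\infty$, and let $(J,V)$ solve \eqref{e:dp}.
\begin{enumerate}
\item[(a)] For every $\eta>0$ there are $g_\eta\in G_{SM}$ and $Q_\eta\in\QQ$ such that, for all $g\in G$, $Q\in\QQ$, $n$ and $x$,
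\[
J_n(g_\eta,Q,x,V)-n\eta\le nJ+V(x)\le J_n(g,Q_\eta,x,V)+n\eta .
\]
\item[(b)] For all $x$ and $n$, $J^*(x)=J$, $J(g_\eta,x)\le J+\eta$ and $|J_n^*(x,0)-nJ|\le18\tau\osc(f)$. Every canonical triplet has $\rho\equiv J$.
\item[(c)] Under Assumption~\ref{a:cont}, $V$ is Borel and a Borel $g^*\in G_{SM}$ attains the infimum in \eqref{e:dp}. The triplet $(J,V,g^*)$ is canonical, and $g^*$ is average cost optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use the usual verification argument. Let $g_\eta$ attain the infimum in $TV$ within $\eta$, and let $Q_\eta=\Lambda_V+\delta\Delta_z$, where $V(z)\ge\sup V-\eta$. Then
\begin{align*}
f(x,g_\eta(x))+Q(V|x,g_\eta(x))&\le J+V(x)+\eta&&\text{for all }Q\in\QQ,\\
f(x,u)+Q_\eta(V|x,u)&\ge J+V(x)-\eta&&\text{for all }u\in\U(x).
\end{align*}
Take expectations along the process and sum over time.

(b) Replacing the terminal cost $V$ by $0$ in (a) gives
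\[
J_n(g_\eta,x,0)\le n(J+\eta)+\osc(V),\qquad J_n(g,x,0)\ge n(J-\eta)-\osc(V).
\]
As $\eta$ is arbitrary, the first three assertions follow. The last holds because $|J_n^*(x,h)-J_n^*(x,0)|\le\sup|h|$.

(c) Let $W$ be bounded and Borel. The expression in braces in \eqref{e:cvar}, written for $W$, is continuous in $u$ and $1$-Lipschitz in $c\in[\inf W,\sup W]$. Hence $\Sigma W(x,\cdot)$ is continuous. By \cite[Corollary~1]{BP}, a Borel function on a Borel set with compact sections, which is lower semicontinuous on each section, has a Borel minimizing selector. Thus the infimum in $TW$ is attained by a Borel policy, and $TW$ is Borel. Lemma~\ref{l:exist} now gives a Borel solution, which differs from $V$ by a constant. The first inequality in (a) holds for $g^*$ with $\eta=0$. Together with the second inequality, this proves the remaining claims.
\end{proof}

\subsection{Value and Policy Iteration Algorithms}
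Lemma~\ref{l:key} turns a residual into an error bound. Restarting an anchored iteration of Halpern type \cite{Ha} therefore gives a geometric rate. Anchoring is applied to finite robust models in \cite{WA}.

\begin{proposition}\label{p:vi}
Let $\tau<\infty$, let $n\ge\tau$ be an integer, and let $(J,V)$ solve \eqref{e:dp}. For $W\in\LL$, put $\alpha=1/(144n)$ and $FU=\alpha W+(1-\alpha)TU$. Then $W'=F^{288n}W$ satisfies $\osc(W'-V)\le\frac12\osc(W-V)$.
\end{proposition}

\begin{proof}
The map $F$ contracts both the supremum norm and the span by the factor $1-\alpha$. Let $U\in\LL$ be its fixed point, and let $d=\osc(W-V)$. From $\osc(U-V)\le\alpha d+(1-\alpha)\osc(U-V)$ we get $\osc(U-V)\le d$. Hence $TU-U=\alpha(TU-W)$ has span at most $2\alpha d$, and Lemma~\ref{l:key} gives $\osc(U-V)\le d/4$. Finally, $\osc(W'-U)\le(1-\alpha)^{2/\alpha}\,\frac54d\le d/4$.
\end{proof}

If the radius is bounded away from zero, the problem reduces to a discounted one. This parallels the reduction of Ross \cite{Ro} for processes which jump to a fixed state with positive probability. Here the target of the jump is chosen by the maximizer. On finite spaces, a span bound of order $1/R$ for discounted values appears in \cite{Shi}, and semi-norm contraction under an ergodicity assumption in \cite{XMA}.

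\begin{algorithm}[Policy iteration]\label{alg}
Start from a Borel $g_0\in G_{SM}$. For $m=0,1,\dots$, perform the following steps.
\begin{enumerate}
\item (Policy Evaluation) Solve $J^{(m)}+V_m=f_{g_m}+\Sigma_{g_m}V_m$ for a constant $J^{(m)}$ and a bounded Borel $V_m$.
\item (Policy Improvement) Choose a Borel $g_{m+1}$ which attains the infimum in $TV_m$.
\end{enumerate}
\end{algorithm}

The maximization in step 1 refers to the unknown $V_m$ itself, whereas the algorithms of \cite{TCC} build the maximizing matrix from the nominal value function.

\begin{theorem}\label{t:pi}
Suppose that $R\ge R_0>0$ on $\K$. Put $\beta=1-R_0/2$, and let $(J,V)$ solve \eqref{e:dp}.
\begin{enumerate}
\item[(a)] The operator $T$ contracts the span by the factor $\beta$, and $L\le2/R_0$. Moreover, $T^n0-nJ$ converges uniformly to $V$ plus a constant, with error at most $\beta^n\osc(V)$.
\item[(b)] Under Assumption~\ref{a:cont}, Algorithm~\ref{alg} is well defined, $J(g_m,x)=J^{(m)}$ for all $x$, and
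\[
0\le J^{(m)}-J\le\beta^m\osc(f).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Define
\[
HW=TW-(1-\beta)\sup W,\qquad H_gW=f_g+\Sigma_gW-(1-\beta)\sup W .
\]
Since $\delta\ge1-\beta$, formula \eqref{e:trim} shows that $H$ and $H_g$ are monotone. Adding a constant $c$ to the argument adds $\beta c$ to the value. Hence
\[
\beta\inf(W-W')\le HW-HW'\le\beta\sup(W-W'),
\]
and likewise for $H_g$. In particular, $\osc(TW-TW')\le\beta\osc(W-W')$. Solutions for two costs then satisfy $\osc(V-V')\le\osc(f-f')+\beta\osc(V-V')$, so $L\le2/R_0$. The functions $D_n=T^n0-T^nV=T^n0-nJ-V$ have non-decreasing infima and non-increasing suprema, and $\osc(D_n)\le\beta^n\osc(V)$. This proves the convergence.

(b) The operators $H$ and $H_g$, for Borel $g$, are contractions of the bounded Borel functions. After $V_m$ is shifted so that $(1-\beta)\sup V_m=J^{(m)}$, step 1 reads $V_m=H_{g_m}V_m$, which has exactly one solution. Step 2 is possible by the proof of Theorem~\ref{t:opt}(c). Theorem~\ref{t:opt}(b), applied to the single policy $g_m$, gives $J(g_m,x)=J^{(m)}$.

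Shift $V$ in the same way, so that $V=HV$. We have $H_{g_{m+1}}V_m=HV_m\le V_m$. Iterating $H$ gives $V\le V_m$, and iterating $H_{g_{m+1}}$ gives $V_{m+1}\le HV_m$. Therefore $0\le V_m-V\le\beta^m\sup(V_0-V)$. Both $(1-\beta)V_0$ and $(1-\beta)V$ take values in $[\inf f,\sup f]$, because $H_{g_0}$ and $H$ preserve this property. The claim follows from $J^{(m)}-J=(1-\beta)(\sup V_m-\sup V)$.
\end{proof}

The convergence in (a) is postulated in \cite[Assumption~3.1]{TCC}. For equation \eqref{e:dp} it holds at every constant positive radius.

\subsection{Limitations}

\subsubsection{Other Divergences}
Let $\phi:(0,\infty)\to\mathbb R$ be convex, with $\phi(1)=0$, and not affine on any neighborhood of $1$. Put $\phi(0)=\lim_{t\downarrow0}\phi(t)$ and $\phi_\infty=\lim_{t\to\infty}\phi(t)/t$, either of which may be $+\infty$. On a countable space, with $\infty\cdot0=0$, let
\[
D_\phi(\nu\|\mu)=\sum_{z:\,\mu(z)>0}\mu(z)\,\phi\Big(\frac{\nu(z)}{\mu(z)}\Big)+\phi_\infty\,\nu(\{z:\mu(z)=0\}).
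\]
We call the divergence \emph{symmetric} if $\phi(t)=t\phi(1/t)$. Examples are total variation, the squared Hellinger distance and the Jensen--Shannon divergence.

\begin{theorem}\label{t:phi}
There is an uncontrolled model with countable state space and bounded cost such that, whenever $\phi$ is not affine on $[1,\infty)$, the equation
\begin{equation}\label{e:phi}
J+V(x)=f(x)+\sup\{\nu(V):D_\phi(\nu\|Q^o(\cdot|x))\le r\}
\end{equation}
has no solution with $J\in\mathbb R$ and $V$ bounded, for all sufficiently small $r>0$. Consequently, a symmetric $\phi$-divergence gives such a solution for every countable model, bounded cost and $r>0$ if and only if it is a multiple of total variation.
\end{theorem}

\begin{proof}
Let $\X=\{1,2,\dots\}\times\{0,1\}$ and $f(j,i)=i+1-1/j$. Let $Q^o(\cdot|(j,i))$ be uniform on the block $\{(j,0),(j,1)\}$.

The function $d(q)=\frac12\phi(2-2q)+\frac12\phi(2q)$ is continuous on $[\frac12,1)$. It vanishes only at $\frac12$, because $\phi$ is not affine near $1$. Since $\phi$ is not affine on $[1,\infty)$, its right derivative satisfies $\phi'_+(1)<\phi_\infty$. By right continuity of $\phi'_+$, every sufficiently small $r>0$ equals $d(q)$ for some $q\in(\frac12,1)$ with
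\[
a:=\phi'_+(2-2q)<b:=\phi'_+(2q)<\phi_\infty .
\]
Fix $\eta$ with $0<\eta<(\phi_\infty-b)/(b-a)$.

Let $\nu$ belong to the ball at block $j$. Denote by $\nu_0,\nu_1$ its masses on the block and by $s$ its mass outside, and put $w=\nu_1+s-q=1-q-\nu_0$. The supporting lines of $\phi$ at $2-2q$ and $2q$ give
\[
r\ge\tfrac12\phi(2\nu_0)+\tfrac12\phi(2\nu_1)+\phi_\infty s\ge r+(b-a)w+(\phi_\infty-b)s .
\]
Hence $w+\eta s\le0$, that is,
\begin{equation}\label{e:block}
\nu_1+(1+\eta)s\le q .
\end{equation}

Suppose that $(J,V)$ solves \eqref{e:phi} with $V$ bounded. The two states of a block have the same ball, so $V(j,1)=V(j,0)+1$. The measure with $(\nu_0,\nu_1,s)=(1-q,q,0)$ lies in the ball. Using it at $(j,0)$ gives $J\ge1-1/j+q$ for every $j$, and so $J\ge1+q$. On the other hand, choose $j$ with $\sup V\le V(j,0)+1+\eta$. By \eqref{e:block}, every $\nu$ in its ball satisfies
\[
\nu(V)\le V(j,0)+\nu_1+(1+\eta)s\le V(j,0)+q .
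\]
Thus $J\le1-1/j+q$, a contradiction.

Finally, a symmetric $\phi$ which is affine on $[1,\infty)$ equals $c|t-1|$ with $c>0$. Its balls are total variation balls of positive radius, and Corollary~\ref{c:exp} applies.
\end{proof}

A Hellinger ball of positive radius contains distributions of full support. On finite spaces, \eqref{e:phi} is therefore always solvable for such balls \cite[Remark~5]{WS}. Theorem~\ref{t:phi} shows that this criterion does not extend to countable spaces.

\subsubsection{Unique Solvability without Stability}
The Lipschitz requirement cannot be deleted from Theorem~\ref{t:main}(b). Let $\X=\{1,2,\dots\}$, $\U(x)=\{0,1\}$ and $R(x,u)=2u$. Let $Q^o(\cdot|x,u)=\mu$, where $\mu$ has full support.

Given a cost, put $W_t=\min\{f(\cdot,0),f(\cdot,1)+t\}$ for $t\ge0$. Then $TV=\mu(V)+W_t$ with $t=\sup V-\mu(V)$. Up to constants, the solutions of \eqref{e:dp} are therefore the $W_t$ with $t=\sup W_t-\mu(W_t)$. The right side is continuous, bounded and non-negative, so a root $t$ exists. If $t\le t'$ are roots, then
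\[
t'-t=(\sup W_{t'}-\sup W_t)-\mu(W_{t'}-W_t),\qquad 0\le W_{t'}-W_t\le t'-t .
\]
This forces $\mu(W_{t'}-W_t)=0$, and so $W_{t'}=W_t$. Every cost thus has a unique solution, up to a constant.

Nevertheless $\tau=\infty$. Let $g$ use control $1$ only at state $j$, and let $y\ne j$. Then $e_n(g,y)\le n\mu(j)$. Some admissible kernel holds the process at $j$, so $\omega_n(g,y)\le\mu(j)$. Both bounds tend to zero as $j\to\infty$.

\section{Minimax Stochastic Control for Finite State and Control Spaces}\label{s:finite}
On finite spaces the last phenomenon cannot occur. We call two disjoint non-empty sets $A,B\subseteq\X$ a \emph{separating pair} if
\begin{enumerate}
\item[(i)] each $x\in A$ has a control $u$ with $R(x,u)=0$ and $Q^o(A|x,u)=1$;
\item[(ii)] each $x\in B$ has a control $u$ with $Q^o(B|x,u)\ge1-R(x,u)/2$.
\end{enumerate}
This is the notion of disjoint dominions of \cite{AGH}, applied to the operators $\Sigma_g$. The next theorem identifies $\tau$ as its quantitative form.

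\begin{theorem}\label{t:finite}
For finite $\X$ and $\U$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\tau<\infty$.
\item[(b)] For every cost, \eqref{e:dp} has exactly one solution, up to adding a constant to $V$.
\item[(c)] There is no separating pair.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{t:main} gives (a)$\Rightarrow$(b).

(b)$\Rightarrow$(c). Suppose that a separating pair exists, and let $g$ use the controls in (i) and (ii). By (ii) and \eqref{e:trim}, $\Sigma_g\one_B\ge\one_B$. Hence $\Sigma_g^k\one_B$ increases to a fixed point $V$ of $\Sigma_g$ with values in $[0,1]$. It equals $1$ on $B$ and, by (i), vanishes on $A$. For the cost $\one_{\{u\ne g(x)\}}$, both $(0,0)$ and $(0,V)$ solve \eqref{e:dp}, contrary to (b).

(c)$\Rightarrow$(a). Suppose that $V$ is not constant and $\Sigma_gV-V$ is constant. Evaluating at a minimizer and a maximizer of $V$ shows that this constant is zero. Let $A$ and $B$ be the sets of minimizers and maximizers. At $x\in A$, the equality $\Sigma_gV(x)=\min V$ and \eqref{e:trim} force $\delta_g(x)=0$ and $Q_g^o(A|x)=1$. At $x\in B$, the equality $\Sigma_gV(x)=\max V$ forces $\Lambda_V(\cdot|x,g(x))$ to be concentrated on $B$, so $Q_g^o(B|x)\ge1-\delta_g(x)$. This contradicts (c).

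Thus $\osc(\Sigma_gV-V)>0$ on the compact set $\{V:\min V=0,\ \max V=1\}$. By homogeneity, and since there are finitely many policies, some $C<\infty$ satisfies $\osc(V)\le C\osc(\Sigma_gV-V)$ for all $g$ and $V$. For any set $S$ of states and $F=\one_S+\Sigma_g$, this is \eqref{e:stab} with $W=0$, which suffices for \eqref{e:bdd}. Along some sequence $\alpha\downarrow0$, the vectors $V_\alpha-\min V_\alpha$ therefore converge to a vector $h$ with $Fh-h$ constant and $\osc(h)\le2C$. By Lemma~\ref{l:fail} and \eqref{e:vn}, condition \eqref{e:cond} holds for all $n\ge16C$.
\end{proof}

A constant radius $R>0$ allows no set $A$ as in (i). For $R\equiv0$, condition (c) says that every stationary policy is unichain. Hence (c) holds in all cases covered by \cite[Theorem~3.8]{TCC}. It also follows from the unichain hypothesis of \cite{WVAPZ,YCC}, because a separating pair yields a policy and an admissible kernel with two disjoint closed sets.

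\section{Examples}\label{s:ex}

\subsection{A Nominal Process which Never Moves}\label{s:frozen}
Let $\X$ have at least two points, let there be one control, and let $Q^o(\cdot|x)=\Delta_x$. For a constant $R>0$,
\[
TV=f+\tfrac R2\sup V+(1-\tfrac R2)V .
\]
The solution is $J=\sup f$, $V=2f/R$. Thus $L=2/R$, and the contraction factor is exactly $1-R/2$, so both constants in Theorem~\ref{t:pi}(a) are sharp. The oscillator form of Remark~\ref{r:osc} would read $J+V=f+V+\frac R2\osc(V)$, which has no solution unless $f$ is constant.

\subsection{Ambiguity on a Small Part of the State Space}
Let the nominal process be an irrational rotation of the circle, with one control. Let $R=R_0>0$ on a non-empty open arc, and $R=0$ elsewhere. Occupation laws on different orbits are mutually singular, so $\omega_n\equiv0$. By compactness, there is an $m$ such that every orbit segment of length $m$ meets the arc. Hence $e_m\ge\min\{1,R_0\}$, and \eqref{e:dp} is well posed by Corollary~\ref{c:exp}, however short the arc.

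\subsection{A Model which Needs Both Exposure and Overlap}
Let $\X=\{1,2\}$. Control $u_1$ exchanges the states and has radius $0$. Control $u_2$ nominally keeps the state and has radius $R_0>0$. The policy which always uses $u_1$ has $e_n\equiv0$, and the policy which always uses $u_2$ has $\omega_n\equiv0$. Neither term of \eqref{e:cond} therefore suffices alone. The only non-empty set with property (i) is $\X$, so there is no separating pair, and $\tau<\infty$.

\section{Conclusions}
For bounded Borel costs, the minimax average cost equation with total variation ambiguity is well posed exactly when, within a bounded time and under every stationary policy, the nominal process meets enough ambiguity or overlaps enough with all admissible processes. That time equals the Lipschitz constant of the solution map up to the absolute constants in \eqref{e:two}. A radius bounded away from zero meets the condition for every nominal law, and no other symmetric $\phi$-divergence, up to scaling, offers this guarantee. Convergence of Algorithm~\ref{alg} has been proved under Assumption~\ref{a:cont} for radii bounded away from zero. For general $\tau<\infty$, the solution is computed by the iteration of Proposition~\ref{p:vi}.

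\end{document}
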